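\documentclass[11pt, a4paper]{article}
\usepackage{amsfonts,amssymb,amsmath}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{A Study on the Limits of Sorting and Separating Noisy Samples by Affine Transformations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The effective extreme learning machine (EELM) of Wang, Cao and Yuan first sorts $n$ samples in $\R^d$ by an affine transformation. Its weights can overflow, and its authors asked whether the sorting can be done better. This paper determines the best possible improvement for samples that carry independent standard Gaussian noise. For fixed $k$ and $2k\le d=o(n)$, we find the largest minimum distance that an orthogonal projection to $\R^k$ can guarantee with high probability, up to a factor $1+o(1)$. The value is attainable whatever the underlying data are, and it cannot be exceeded for a standard Gaussian sample. It is governed by the free energy of hard spheres, and at a critical dimension of order $n/\log n$ it freezes at a level given by the sphere packing density of $\R^k$. For sorting ($k=1$) it is $2\sqrt{\pi}(d-1)\log(n^2/d)/n^2$ when $d\log n=o(n)$, and $\sqrt{2\pi}/n$ beyond $d\approx2.184\,n/\log n$. The optimal projections are not constructed efficiently. For $k=1$ and standard Gaussian samples with $d/\log n\to\infty$, a polynomial-time exchange algorithm comes within a factor $O(\log n)$.
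\end{abstract}

\section{Introduction}

Extreme learning machine (ELM) \cite{HZS} trains a network with one hidden layer by drawing the input weights at random and solving a linear system for the output weights. To make the hidden layer output matrix $\mathbf H$ of this system nonsingular, Wang, Cao and Yuan \cite{WCY} proposed EELM. It projects the samples to a line and stretches the line until $\mathbf H$ is diagonally dominant, so the size of its weights is governed by the smallest gap between projected samples. Their projection is built from powers of ten that grow with the dimension $d$. They left open whether high-dimensional data can be sorted better by an affine transformation.

The same step occurs in the theory of memorization by deep networks. Park et al.\ \cite[Lemma 13]{Park} showed that some unit vector retains a fraction $\sqrt{8/(\pi d)}\,n^{-2}$ of every distance among $n$ points, and Vardi et al.\ \cite{Vardi} start from this lemma. For a high-dimensional Gaussian sample it gives a gap of order $n^{-2}$. Bang's solution of the plank problem \cite{Bang} removes the loss of $\sqrt d$. Matou\v{s}ek \cite{Mat} studied the worst-case distortion of maps into $\R^k$, where random projection gives about $n^{2/k}$. In projection pursuit, Diaconis and Freedman \cite{DF}, Bickel et al.\ \cite{BKN} and Montanari and Zhou \cite{MZ} studied which empirical distributions arise as projections of a Gaussian sample; see \cite{HSS} for algorithmic thresholds. When $d=o(n)$, all projections have asymptotically the same distribution. Thus the limiting distribution cannot identify the projections with large gaps.

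This paper determines the best gap, including its constant, for projections to any fixed dimension $k$. Let $X_i=a_i+\xi_i$, where the centres $a_i\in\R^d$ are arbitrary and the $\xi_i$ are independent standard Gaussian vectors. Let $G_k$ be the largest minimum distance among their orthogonal projections to $\R^k$. For $2k\le d=o(n)$ we prove that, with probability tending to one,
\[
nG_k^k\ \ge\ (1-o(1))\;I^{-1}\Big(\min\Big\{\frac{(d-k)\log(n^2/d)}{n},\ \lambda_*\Big\}\Big),
\]
with asymptotic equality when the centres coincide. Here $I$ is a Gaussian average of the excess free energy of hard spheres, and $\lambda_*<\infty$ is its largest value. For a standard Gaussian sample, the best sorting direction therefore improves on the gap $n^{-2}$ by a factor of exact order $\min\{d\log n,n\}$.

As in \cite{MZ}, existence is proved by a second moment calculation over projections. Here the condition must hold for every pair of samples, and we want probability $1-o(1)$. We therefore weight the projections by a law that rearranges the samples only inside microscopic cells and preserves their conditional means. For $k\ge2$ the rearrangement must also look uniform along every line, since two projections can share a direction.

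Section~2 proves the two bounds. Section~3 draws the consequences for EELM and gives a simple sorting algorithm, which is analysed in Section~4. Section~5 discusses what remains open.

\section{Affine separation and the hard-sphere model}

Throughout this section $k$ is fixed, $n\to\infty$ and $2k\le d=o(n)$. Logarithms are natural, and constants may depend on $k$. ``With high probability'' means with probability $1-o(1)$. We write $\varphi$ and $\gamma$ for the standard Gaussian density and measure on $\R^k$, and $\omega$ for the volume of the unit ball. A configuration is \emph{$\varepsilon$-separated} if its mutual distances are at least $\varepsilon$.

\medskip
\textbf{Definition~2.1.}~~\emph{For a $d\times k$ matrix $W$ with orthonormal columns, put $y(W)=(W^TX_1,\dots,W^TX_n)$. Then $G_k$ is the largest $\varepsilon$ such that some $y(W)$ is $\varepsilon$-separated.}

\medskip
Equivalently, $1/G_k$ is the least Lipschitz constant of an affine map into $\R^k$ that makes the samples $1$-separated.

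\subsection{Preliminaries}

The first lemma combines two standard inequalities.

\medskip
\textbf{Lemma~2.2.}~~\emph{Let $z_1,\dots,z_N$ be independent, and let $B_{ij}=B_{ji}$ be events determined by $(z_i,z_j)$. Suppose that $\sum_{j\ne i}\PP(B_{ij}\mid z_i)\le t\le1/8$ almost surely for all $i$. Put $\mu=\sum_{i<j}\PP(B_{ij})$. Then the probability that no $B_{ij}$ occurs is $\exp(-(1+O(t))\mu)$.}

\textbf{Proof.}~~Call two events adjacent if they share an index. The probabilities of the neighbours of an event sum to at most $\delta=2t$. The probabilities of the intersections of adjacent pairs sum to some $\Delta\le t\mu$. Suen's inequality, in the form of Janson \cite{Janson}, gives the upper bound $\exp(-\mu+\Delta e^{2\delta})$.

Put $x_{ij}=(1+8t)\PP(B_{ij})$. Since $(1+8t)(1-2t(1+8t))\ge1$, each $\PP(B_{ij})$ is at most $x_{ij}$ times the product of $1-x$ over its neighbours. The local lemma \cite[Lemma 5.1.1]{AS} gives the lower bound $\prod(1-x_{ij})$.\quad$\Box$

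\medskip
Let $P(N,L)$ be the probability that $N$ independent uniform points of $[0,L]^k$ are $1$-separated. The largest asymptotic number of $1$-separated points per unit volume is $t_*=2^k\Delta_k/\omega$, where $\Delta_k$ is the sphere packing density of $\R^k$. We use the classical existence of the thermodynamic limit \cite[Section 3.4]{Ruelle}: for $0<t<t_*$ the limit
\begin{equation}\label{psi}
\psi(t)=\lim_{L\to\infty,\ N/L^k\to t}-\frac1N\log P(N,L)
\end{equation}
exists, is finite and is continuous in $t$. The convergence is therefore uniform on compact subintervals.

The function $\psi$ is nondecreasing, since $P(N,L)$ increases with $L$. Lemma~2.2 gives $\psi(t)=\omega t/2+O(t^2)$ near $0$. If $t(1+2s)^k<t_*$, we may place the points in balls of radius $s$ around a $(1+2s)$-separated set. This gives $P(N,L)\ge N!(\omega s^k/L^k)^N$, so $\psi(t)\le\log(e/(t\omega s^k))$. Thus $\psi$ has at most a logarithmic singularity at $t_*$.

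Define
\[
c_*=(2\pi)^{k/2}t_*,\qquad I(c)=\int_{\R^k}\varphi\,\psi(c\varphi)\quad(0\le c\le c_*),\qquad \lambda_*=I(c_*).
\]
By the preceding estimates, $I$ is finite and continuous, and
\begin{equation}\label{small}
I(c)\sim\frac{\omega c}{2(4\pi)^{k/2}}\qquad(c\to0).
\end{equation}
It is strictly increasing, because $c'>c$ implies $\psi(c'\varphi(x))>\psi(c\varphi(x))$ for large $|x|$. Put
\[
K=(d-k)\log(n^2/d),\qquad c_n=I^{-1}(\min\{K/n,\lambda_*\}).
\]
Then $K\asymp d\log n$ and $nc_n\asymp\min\{K,n\}$. Whenever $n\varepsilon^k\asymp c_n$, we have $k\log(1/\varepsilon)=\log(n^2/d)+O(\log\log n)$, and hence
\begin{equation}\label{entropy}
k(d-k)\log(1/\varepsilon)=(1+o(1))K.
\end{equation}

For two matrices $W,W'$, let $\rho_1,\dots,\rho_k$ be the singular values of $W^TW'$ and put $\theta_j=(1-\rho_j^2)^{1/2}$. If $W'$ is Haar distributed, then
\begin{equation}\label{angles}
\PP(\theta_{\max}\le r)=r^{k(d-k)}e^{O(d)}\quad(0<r\le\tfrac12),\qquad \E\,\theta_{\min}^{-d/(4k)}=O(1).
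\end{equation}
The first estimate follows from Szarek's theorem \cite{Szarek} that the covering numbers of the Grassmannian in the metric $\theta_{\max}$ lie between $(C^{-1}/r)^{k(d-k)}$ and $(C/r)^{k(d-k)}$.

For the second, note that $\theta_{\min}^2\ge\prod\theta_j^2$, and this product is the Gram determinant of the columns of $(W,W')$. Gram--Schmidt expresses it as a product of independent $\mathrm{Beta}(p_j,k/2)$ variables, where $p_j=(d-k-j+1)/2\ge d/(4k)$. For $q=d/(8k)\le p_j/2$, their moments of order $-q$ are $B(p_j-q,k/2)/B(p_j,k/2)=O(1)$.

\subsection{A limit for all affine transformations}

\textbf{Theorem~2.3.}~~\emph{Let $k$ be fixed, $2k\le d=o(n)$, and let $X_1,\dots,X_n$ be independent standard Gaussian vectors in $\R^d$. With high probability, $nG_k^k\le(1+o(1))c_n$.}

\textbf{Proof.}~~By passing to subsequences, assume $c_n\to c_\infty$. Fix a small $\kappa>0$ and define $\varepsilon$ by $n\varepsilon^k=(1+\kappa)c_n$. We first find $\beta>0$ and a set $\mathcal B$ of configurations which with high probability contains every $y(W)$, such that for each fixed $W$ and large $n$,
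\begin{equation}\label{first}
\PP\big(y(W)\in\mathcal B,\ y(W)\text{ is $\varepsilon$-separated}\big)\le e^{-(1+\beta)K}.
\end{equation}

If $c_\infty=0$, let $\mathcal B$ contain all configurations. By (\ref{small}), the expected number of pairs closer than $\varepsilon$ is $(1+\kappa+o(1))K$. Lemma~2.2 applies with $t=O(c_n)$ and gives (\ref{first}).

If $c_\infty>0$, tile $[-T,T]^k$ by cubes $J$ of side $\tau$, with $T$ and $\tau$ fixed. Let $\mathcal B$ require that the fraction of points in each $J$ be within $(d/n)^{1/4}$ of $\gamma(J)$. The sets $\{x:W^Tx\in J\}$ are intersections of $2k$ half-spaces, so they have VC dimension $O(d)$. The expected uniform deviation of their frequencies is thus $O(\sqrt{d/n})$ \cite[Section 8.3]{Ver}. So with high probability $\mathcal B$ contains all $y(W)$.

Put $c'=(1+\kappa)c_\infty$. In units of $\varepsilon$, the number density in $J$ of a configuration in $\mathcal B$ tends to $c'\gamma(J)/\tau^k$. If $c_\infty=c_*$ and $\tau$ is small, this exceeds $t_*$ near the origin, and the event in (\ref{first}) is empty. Otherwise take $\kappa$ so small that $c'<c_*$, and condition on which points lie in which cubes. On a cube, the density of each point is at most $e^{kT\tau}$ times the uniform density. By (\ref{psi}), the probability in (\ref{first}) is at most
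\[
\exp\Big(n\Big[kT\tau-\sum_J\gamma(J)\,\psi\big(c'\gamma(J)/\tau^k\big)+o(1)\Big]\Big).
\]
As $\tau\to0$ and then $T\to\infty$, the sum tends to $I(c')>I(c_\infty)=\lim K/n$. This proves (\ref{first}).

Next we show that one good projection forces many. With high probability all $|X_i|\le\sqrt d\log n$. Fix such a sample, and suppose $y(W)$ is $(1+\kappa)\varepsilon$-separated. Put $r=\varepsilon/\log^3n$. Choose a uniform $k$-dimensional subspace subject to $\theta_{\max}\le r$ relative to $W$. It has a unique orthonormal basis $W'=WA+B$ with $A$ symmetric positive definite and $W^TB=0$. Here $\|B\|\le r$, and the eigenvalues of $A$ are at least $1-r$.

Each column of $B$ has a uniform direction $u$ in a space of dimension $d-k\ge d/2$. The spherical cap bound $\PP(|u\cdot x|\ge s|x|)\le2e^{-(d-k)s^2/2}$ shows that, with probability at least $1/2$,
\[
\max_i|B^TX_i|\le\sqrt{2k}\,r\log^2n=o(\varepsilon).
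\]
In that case $y(W')$ is $\varepsilon$-separated. By (\ref{entropy}) and (\ref{angles}), the $\varepsilon$-separating projections then have Haar measure at least $e^{-(1+o(1))K}$. By (\ref{first}) and Markov's inequality, this has probability $o(1)$. Hence $G_k<(1+\kappa)\varepsilon$ with high probability, and $\kappa$ was arbitrary.\quad$\Box$

\subsection{Rearrangement inside small cells}

The converse needs three lemmas. The first shows that small rearrangements of two correlated Gaussian vectors are nearly uncorrelated.

Let $x$ be a standard Gaussian vector, let $\mathcal F\subset\sigma(x)$, and put $\bar x=\E[x\mid\mathcal F]$. Draw $\alpha$, with fresh randomness, from a law that depends only on $\mathcal F$. Suppose that $|\alpha|^2\le D$ and $|x-\bar x|^2\le D$ always. If $\bar x+\alpha$ has density $f$ with respect to the law of $x$, we call $f$ a \emph{$D$-rearrangement}. We call it \emph{$\sigma$-balanced} if also $\E[e^{\alpha\cdot v}\mid\mathcal F]\le e^{\sigma^2|v|^2}$ for all $v$.

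\medskip
\textbf{Lemma~2.4.}~~\emph{Let the pairs $(x_j,x_j')$ be independent centred Gaussian pairs with unit variances and correlations in $[0,\rho]$. Put $\theta=(1-\rho^2)^{1/2}>0$. For $D$-rearrangements $f,f'$ and an absolute constant $C$,
\[
\E f(x)f'(x')\le\exp(CD/\theta^2).
\]
If both are $\sigma$-balanced with $\sigma\le\theta$, the bound improves to $\exp(CD\rho^2/\theta^2)$.}

\textbf{Proof.}~~Let $A$ be the diagonal matrix of correlations, $\Theta=(\mathrm{Id}-A^2)^{1/2}$ and $\Gamma=A\Theta^{-2}$. The density $\ell$ of $(x,x')$ relative to two independent copies satisfies
\[
\log\ell(x,x')=\mathrm{const}+x\cdot\Gamma x'-\tfrac12|A\Theta^{-1}x|^2-\tfrac12|A\Theta^{-1}x'|^2.
\]
Let $\E_0$ denote expectation when primed and unprimed variables are independent. Then $\E ff'=\E_0\,\ell(\bar x+\alpha,\bar x'+\alpha')$. Expanding and dropping two negative terms gives $\ell(\bar x+\alpha,\bar x'+\alpha')\le\ell(\bar x,\bar x')e^U$, where
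\[
U=\alpha\cdot\Gamma(\bar x'-A\bar x)+\alpha'\cdot\Gamma(\bar x-A\bar x')+\alpha\cdot\Gamma\alpha'.
\]
Jensen's inequality gives $\E_0[\ell(x,x')\mid\mathcal F,\mathcal F']\ge\ell(\bar x,\bar x')e^{-D\rho^2/\theta^2}$. Given $\mathcal F$ and $\mathcal F'$, the variable $U$ is independent of $(x,x')$. Therefore
\[
\E ff'\le e^{D\rho^2/\theta^2}\,\E_0[\ell(x,x')e^U]=e^{D\rho^2/\theta^2}\,\E e^U.
\]

Put $g=\Theta^{-1}(x'-Ax)$ and $g'=\Theta^{-1}(x-Ax')$. Then
\[
U=\alpha\cdot A\Theta^{-1}g+\alpha'\cdot A\Theta^{-1}g'+\alpha\cdot v+\alpha'\cdot v',
\]
where
\[
v=\Gamma\big(\alpha'-(x'-\bar x')+A(x-\bar x)\big),\qquad v'=\Gamma\big(A(x'-\bar x')-(x-\bar x)\big).
\]
Both vectors have length at most $3\sqrt D\rho/\theta^2$. Apply H\"older's inequality to the four terms of $U$. The vector $g$ is standard Gaussian and independent of $(x,\alpha)$, so $\E\exp(4\alpha\cdot A\Theta^{-1}g)\le\exp(8D\rho^2/\theta^2)$. The second term is bounded in the same way. The last two are at most $3D/\theta^2$ each, which proves the first claim. In the balanced case, conditioning on $(x,x',\alpha')$ gives $\E e^{4\alpha\cdot v}\le\exp(144\sigma^2D\rho^2/\theta^4)$, and likewise for $\alpha'\cdot v'$.\quad$\Box$

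\medskip
A dense separated configuration may be a crystal, whose projection along a lattice direction is far from uniform. The second lemma excludes such alignment at negligible cost.

\medskip
\textbf{Lemma~2.5.}~~\emph{Fix $t'<t_*$. Let $L\to\infty$ and $t=N/L^k\le t'$. There is a set $S$ of $1$-separated $N$-point configurations in $C_0=[\frac12,L-\frac12]^k$, invariant under reflection in the centre, with the following properties uniformly in $N$.}

\emph{(a) Independent uniform points of $[0,L]^k$ form a member of $S$ with probability at least $e^{-N(\psi(t)+o(1))}$.}

\emph{(b) Given any $N$ parallel chords of $[0,L]^k$, independent uniform points, one on each chord, form a member of $S$ with probability at most $e^{-N(\psi(t)-o(1))}$.}

\textbf{Proof.}~~It suffices to obtain errors $O(\delta)$ for each fixed small $\delta>0$ and all large $L$. If $t\le\delta$, take all $1$-separated configurations in $C_0$. Placing the points one at a time gives probability at least $(1-k/L-\omega\delta)^N$. Since $0\le\psi(t)=O(\delta)$, both claims follow.

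Now let $\delta\le t\le t'$, and fix a small $s\le1/(4\sqrt k)$. A \emph{tube} is the product of a line and an open $(k-1)$-dimensional cube of side $s$ orthogonal to it. For $k=1$ the only tube is $\R$. Let $S$ consist of the $1$-separated configurations in $C_0$ in which every tube $T$ holds at most
\begin{equation}\label{tube}
(1+\delta)\,t\,\vol(T\cap C_0)+L^{2/3}
\end{equation}
points.

(a) Divide the cube into $M$ equal subcubes whose side $L_0$ is large but bounded as $L\to\infty$. Prescribe numbers $N_j$ of points in the subcubes that differ by at most one. These counts are a mode of the multinomial law, so their probability is at least $\binom{N+M}{M}^{-1}\ge e^{-\delta N}$.

Require further that the points of each subcube lie in the concentric cube of side $L_0-1$ and are $1$-separated in its periodic metric. For one subcube this has probability at least $(1-2/L_0)^{kN_j}P(N_j,L_0-2)$. By (\ref{psi}), the whole event has probability at least $e^{-N(\psi(t)+2\delta)}$ if $L_0$ is large. On this event the configuration is $1$-separated and lies in $C_0$.

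Condition on the event. The point sets in different subcubes are independent, and each point is uniform on its periodic cube. Hence the expected count in a set $T$ is at most $(1+\delta)t\vol(T\cap C_0)$. Within the cube, every tube lies in one of $L^{O(1)}$ fixed, slightly wider tubes, with volume larger by at most $1$. Each of these meets $O(L)$ subcubes. By Hoeffding's inequality, its count exceeds the mean by $L^{2/3}/2$ with probability $\exp(-\Omega(L^{1/3}))$. So (\ref{tube}) holds for all tubes with conditional probability $1-o(1)$.

(b) Let the chords have lengths $l_i$, and suppose the probability $q$ in question is positive. Then all $l_i\ge1$. Tile space by tubes parallel to the chords, with no chord on a boundary. Only $O(L^{k-1})$ of them meet the cube. Let $N_T$ count the chords in $T$, and write $N(i)=N_T$ when chord $i$ lies in $T$.

A point of $T\cap C_0$ stays in the cube when it is moved orthogonally onto the line of chord $i$. Thus $\vol(T\cap C_0)\le s^{k-1}l_i$. Also $N(i)\le3l_i$, because separated points of $T$ are at least $1/2$ apart along the tube. So the ratio $N(i)/(ts^{k-1}l_i)$ is always bounded. By (\ref{tube}) it is at most $1+2\delta$ when $l_i\ge L^{3/4}$. The other indices number $O(L^{k-1/4})=o(N)$. The product of all these ratios is therefore at most $e^{3\delta N}$.

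Take the members of $S$ on the given chords, move each point orthogonally to anywhere in its tube, and relabel the points. The resulting configurations lie in the cube and are $(1-2s\sqrt k)$-separated. Different assignments of labels to tubes give disjoint sets, so their volume is at least
\[
q\prod_i(s^{k-1}l_i)\cdot\frac{N!}{\prod_TN_T!}\ \ge\ q\,(N+1)^{-O(L^{k-1})}\prod_i\frac{s^{k-1}l_iN}{N(i)}\ \ge\ q\,e^{-4\delta N}L^{kN}.
\]
Hence $q\le e^{4\delta N}P\big(N,L/(1-2s\sqrt k)\big)$. For small $s$, (\ref{psi}) and continuity give $q\le e^{-N(\psi(t)-5\delta)}$.\quad$\Box$

\medskip
The third lemma shows that coinciding centres are the most expensive case. It needs no convexity of $t\psi(t)$. The gradient estimate in its proof is known from Gaussian empirical Bayes theory \cite{JZ}.

\medskip
\textbf{Lemma~2.6.}~~\emph{If $p$ is a finite average of translates of $\varphi$ and $c<c_*$, then $\int p\,\psi(cp)\le I(c)$.}

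\textbf{Proof.}~~Write $p=\varphi(0)e^{-r^2/2}$ with $r\ge0$. The vector $\nabla\log p(x)$ is the posterior mean of $\nu-x$, where $\nu$ is the random centre. The posterior mean of $e^{|\nu-x|^2/2}$ is $\varphi(0)/p(x)$. Jensen's inequality gives $|\nabla\log p|\le r$, so $r$ is $1$-Lipschitz.

Since $\psi$ is nondecreasing, it suffices to prove $\int_Fp\le\gamma(B_u)$ for $F=\{r\le u\}$, where $B_u$ is the centred ball of radius $u$. If $\vol F\le\omega u^k$, this holds for each translate of $\varphi$ separately. Otherwise the Brunn--Minkowski inequality gives
\[
\vol\{x:0<\operatorname{dist}(x,F)\le s\}\ge\omega\big((u+s)^k-u^k\big)\qquad(s>0).
\]
Outside $F$ we have $p\ge\varphi(0)\exp(-(u+\operatorname{dist}(\cdot,F))^2/2)$. Integration over level sets yields $\int_{F^c}p\ge1-\gamma(B_u)$.\quad$\Box$

\subsection{Attainment of the limit}

\textbf{Theorem~2.7.}~~\emph{Let $k$ be fixed and $2k\le d=o(n)$. Let $X_i=a_i+\xi_i$, where the $a_i\in\R^d$ are deterministic, possibly depending on $n$, and the $\xi_i$ are independent standard Gaussian vectors. With high probability, $nG_k^k\ge(1-o(1))c_n$.}

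\textbf{Proof.}~~By passing to subsequences, assume that either $c_n\to0$ (the \emph{sparse case}) or $c_n$ is bounded below (the \emph{dense case}). In the dense case $n=O(K)$. Fix $\kappa\in(0,1)$ and put $c=(1-\kappa)c_n$. By (\ref{small}) and strict monotonicity of $I$, there is a constant $\beta\in(0,1/3)$ with $nI(c)\le(1-3\beta)K$. Set
\[
\varepsilon=(c/n)^{1/k},\quad L=\varepsilon^{-\beta/(k+2)},\quad h=L\varepsilon,\quad \theta_0=\varepsilon^{1-\beta},\quad m=ncL^k\log n.
\]
Note that $L$ exceeds a fixed positive power of $n$. All estimates below are uniform in the centres and the projections.

\emph{Step 1: separated configurations in a box.} Fix $W$. The points $y_i=W^TX_i$ are independent, with densities $\varphi_i=\varphi(\cdot-W^Ta_i)$. Put $p=\frac1n\sum\varphi_i$. Tile $\R^k$ by cubic \emph{cells} of side $h$. The \emph{box} $Q$ of $y$ records the cell of each $y_i$.

With high probability $|y_i-W^Ta_i|\le\log n$ for all $i$. Given $y_i$, the expected number of other points in its cell is at most $L^k(cp(y_i)+O(h))$. By Bernstein's inequality and a union bound, with high probability the count $N_J$ in the cell $J$ of each $y_i$ satisfies
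\begin{equation}\label{counts}
N_J/L^k\le cp(y_i)+o(1).
\end{equation}

We shall call certain indices \emph{active}, depending on $Q$. For these, let $u_i$ be independent uniform points in their cells. We define a set $S_Q$ of $\varepsilon$-separated configurations $(u_i)$ that is invariant under reflecting any one cell in its centre. Its probability is denoted by $\pi_Q$.

In the dense case all indices are active, and $n\le m$. In each occupied cell use the set of Lemma~2.5, scaled by $\varepsilon$. This is possible by (\ref{counts}), since $cp\le(1-\kappa)t_*$. Lemma~2.5(a), Chebyshev's inequality and Lemma~2.6 give, with high probability,
\[
-\log\pi_Q\le\sum_i\psi(cp(y_i))+o(n)\le nI(c)+o(K).
\]

In the sparse case $i$ is active if another point lies in the same cell or a touching one. The expected number of active indices is $O(n^2h^k)=o(m)$, so with high probability there are at most $m$. Say that $u_i$ and $u_j$ \emph{conflict} if reflecting some set of cells, possibly empty, brings them closer than $\varepsilon$. Let $S_Q$ be the set of configurations without conflicts.

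A conflict has probability at most $\omega L^{-k}$ within a cell and $O(L^{-k-1})$ between touching cells. Let $Y$ and $Y'$ count the pairs of these two kinds. By (\ref{counts}), Lemma~2.2 applies with $t=o(1)$, so
\[
-\log\pi_Q\le(1+o(1))\,\omega L^{-k}Y+O(L^{-k-1}Y').
\]
We have $\E L^{-k}Y'=O(K)$ and $\operatorname{Var}(L^{-k}Y)=O(L^{-2k}(n^2h^k+n^3h^{2k}))=O(K)$. Two given points share a cell with probability $h^k(\int\varphi_i\varphi_j+O(h))$. Therefore, with high probability,
\begin{equation}\label{mu}
-\log\pi_Q\le\mu(W)+o(K),\qquad\text{where }\ \mu(W)=\omega\varepsilon^k\sum_{i<j}\int\varphi_i\varphi_j.
\end{equation}
Since $\int\varphi_i\varphi_j\le(4\pi)^{-k/2}$, (\ref{small}) gives $\mu(W)\le nI(c)+o(K)$.

Call $Q$ \emph{good} if its $i$-th cell is within $\log n$ of $W^Ta_i$ for every $i$, it has at most $m$ active indices, and $S_Q$ is defined and obeys the final bound on $\pi_Q$ for its case. The box of $y$ is good with high probability.

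\emph{Step 2: the weight of a projection.} On a good box, let $o_i$ be the centre of the $i$-th cell and let $\bar y_i=\E[y_i\mid Q]$. The function $\log\varphi_i$ varies by $O(h\log n)$ on this cell, so $|\bar y_i-o_i|=O(h^2\log n)$. Draw $u$ uniformly from $S_Q$, and replace each active $y_i$ by
\begin{equation}\label{move}
\bar y_i+\alpha_i,\qquad \alpha_i=(1-h\log^2n)(u_i-o_i).
\end{equation}
This point lies in the same cell, at distance $O(h^2\log^2n)=o(\varepsilon)$ from $u_i$. Inactive points remain at least $h$ from all others. The new configuration is thus $\varepsilon_1$-separated for a deterministic $\varepsilon_1=(1-o(1))\varepsilon$. On the other boxes change nothing.

Let $F_W$ be the density of the new configuration relative to the law of $y$. Let $f_W$ equal $F_W$ on good boxes and $0$ elsewhere. Then $\E f_W(y(W))=1-o(1)$. The nonzero values of $f_W$ on a good box are $\pi_Q^{-1}\exp(O(mh\log^2n))=\pi_Q^{-1}e^{o(K)}$. In particular, for large $n$,
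\begin{equation}\label{sup}
f_W\le e^{(1-2\beta)K}.
\end{equation}

After centring, $F_W$ is a $D$-rearrangement with $D=kmh^2$. Here $\mathcal F$ is generated by $Q$ and the unchanged points. The law of $\alpha$ is invariant under a change of sign on any one cell, and a separated configuration has $O(L^k)$ points per cell. Averaging over these signs shows that $F_W$ is $\sigma$-balanced with $\sigma^2=O(L^kh^2)$. Our parameters satisfy
\begin{equation}\label{par}
\sigma^2/\theta_0^2=O(\varepsilon^\beta),\qquad D/\theta_0^2=O(d\,\varepsilon^\beta\log^2n)=o(d).
\end{equation}

\emph{Step 3: projections that differ in at least one direction.} Put $y=y(W)$, $y'=y(W')$ and $R=\E f_W(y)f_{W'}(y')$. We claim that
\begin{equation}\label{partial}
R\le e^{o(K)}\qquad\text{whenever }\theta_{\max}\ge\theta_0.
\end{equation}
In the singular bases of $W^TW'$, the $nk$ coordinate pairs of $(y,y')$ are independent and have correlations $\rho_j$. Let $e,e'$ be the singular directions belonging to $\theta_{\max}$.

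In the sparse case, apply Lemma~2.2 to the variables $(y_i,y_i')$. Let $B_{ij}$ be the event that $|y_i-y_j|<\varepsilon_1$ or $|y_i'-y_j'|<\varepsilon_1$. Again $t=O(c)=o(1)$. Given $y$, the $e'$-coordinate of $y_i'-y_j'$ has variance $2\theta_{\max}^2$. So both inequalities hold with probability $O(\varepsilon^{k+1}/\theta_0)=o(\varepsilon^k)$. Consequently both configurations are $\varepsilon_1$-separated with probability $\exp(-\mu(W)-\mu(W')+o(K))$. Together with (\ref{mu}), this gives (\ref{partial}).

In the dense case, split $y$ into its $e$-coordinates $x\in\R^n$ and its remaining coordinates $z$. Split $y'$ likewise, using $e'$. Given $z$ and a good box $Q$, the points lie on parallel chords, and their joint density is within a factor $e^{o(n)}$ of uniform. The map (\ref{move}) is a homothety of each cell into itself, so it carries chords into parallel chords. Parts (a) and (b) of Lemma~2.5, applied in each cell, give
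\[
\bar f:=\E[f_W\mid z,Q]\le e^{o(n)}.
\]

Put $\tilde f=f_W/\bar f$, with value $1$ where $\bar f=0$, and define $\tilde f'$ similarly. For fixed $z$, the function $\tilde f$ has mean $1$ on each product of chords. It is therefore a $knh^2$-rearrangement of the centred $x$, with $\mathcal F=\sigma(x)$. The pair $(x,x')$ is independent of $(z,z')$. The first part of Lemma~2.4 now yields
\[
R\le e^{o(n)}\,\E\tilde f\tilde f'\le\exp\big(o(n)+O(nh^2/\theta_0^2)\big)=e^{o(K)}.
\]

\emph{Step 4: the second moment.} Let $Z=\int f_W(y(W))\,dW$, with Haar probability measure. Then $\E Z=1-o(1)$, and $\E Z^2$ is the average of $R$ over pairs $W,W'$. We divide the pairs into three classes.

If $\theta_{\max}<\theta_0$, then $R\le e^{(1-2\beta)K}$ by (\ref{sup}). By (\ref{entropy}) and (\ref{angles}), these pairs have measure $e^{-(1-\beta+o(1))K}$. They contribute $o(1)$.

If $\theta_{\min}<\theta_0\le\theta_{\max}$, then $R\le e^{o(K)}$ by (\ref{partial}). By (\ref{angles}), these pairs have measure $O(\theta_0^{d/(4k)})=e^{-\Omega(K)}$. They also contribute $o(1)$.

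If $\theta=\theta_{\min}\ge\theta_0$, apply the second part of Lemma~2.4 to $F_W$ and $F_{W'}$. Using $1-\theta^2\le2\log(1/\theta)$ and (\ref{par}), we obtain
\[
R\le\exp\big(CD(1-\theta^2)/\theta_0^2\big)\le\theta^{-o(d)}.
\]
By (\ref{angles}) and Jensen's inequality, these pairs contribute at most $1+o(1)$.

Thus $\PP(Z>0)\ge(\E Z)^2/\E Z^2\to1$. If $Z>0$, then $G_k\ge\varepsilon_1$. Since $\kappa$ was arbitrary, the theorem follows.\quad$\Box$

\medskip
\textbf{Remark~1.}~~\emph{For a standard Gaussian sample and $2k\le d=o(n)$, the two theorems give $nG_k^k/c_n\to1$ in probability. In particular,}
\begin{align*}
G_k^k&\sim\frac{2(4\pi)^{k/2}}{\omega}\cdot\frac{(d-k)\log(n^2/d)}{n^2}&&\text{\emph{if} } d\log n=o(n),\\
G_k&\sim2\sqrt{2\pi}\,\Big(\frac{\Delta_k}{\omega n}\Big)^{1/k}&&\text{\emph{if} } d\ge\lambda_*\,n/\log n.
\end{align*}
\emph{In the second range the best projection reaches the optimal packing density at the centre of the cloud. Further dimensions bring no first-order gain while $d=o(n)$.}

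\medskip
\textbf{Remark~2.}~~\emph{For $k=1$ we have $P(N,L)=(1-(N-1)/L)_+^N$. Hence $\psi(t)=-\log(1-t)$, $c_*=\sqrt{2\pi}$, and the whole curve is explicit:}
\[
I(c)=\sum_{j\ge1}\frac{(c/\sqrt{2\pi})^j}{j\sqrt{j+1}},\qquad\lambda_*=\sum_{j\ge1}\frac1{j\sqrt{j+1}}\approx2.184.
\]

\section{Extreme learning machine using improved sorting}

\subsection{The least possible input weights}

Let $\mathbf H=(h_{ij})$ with $h_{ij}=g(W_j\cdot X_i+b_j)$ for $1\le i,j\le n$. In \cite{WCY} the $W_j$ are multiples of one vector, $g(x)=e^{-x^2}$ and $b_j=-W_j\cdot X_j$. The multiples are chosen to bring the off-diagonal entries down to $n^{-2}$. Let $B_n$ be the least value of $\max_j|W_j|$ among all such layers with $h_{ij}\le n^{-2}$ for $i\ne j$.

\medskip
\textbf{Corollary~3.1.}~~\emph{Let $k=1$ and $2\le d=o(n)$. For samples as in Theorem~2.7, with high probability
\[
B_n\le(1+o(1))\,\frac{n\sqrt{2\log n}}{c_n},
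\]
and asymptotic equality holds for a standard Gaussian sample.}

\textbf{Proof.}~~The requirement is $|W_j\cdot(X_i-X_j)|\ge\sqrt{2\log n}$ for $i\ne j$. In every direction some gap is at most $G_1$, so $B_n\ge\sqrt{2\log n}/G_1$. Equality is obtained by giving all $W_j$ this length and an optimal direction. Apply Theorems~2.3 and~2.7.\quad$\Box$

\medskip
\textbf{Remark~3.}~~\emph{The obstruction persists for other activations and arbitrary biases. Suppose $g$ is $1$-Lipschitz, the $W_j$ are parallel, and $|h_{jj}|-|h_{ij}|\ge\eta$ for all $i\ne j$. The closest projected pair then forces $\max_j|W_j|\ge\eta/G_1$.}

\subsection{Sorting by exchanges}

Theorem~2.7 does not supply a fast algorithm. The following procedure is Bang's maximization argument \cite{Bang}, applied to the differences $X_i-X_j$ and run as a local search over orderings.

\medskip
\textbf{Algorithm:}~~The input is $n$ distinct samples and a tolerance $\kappa\in(0,1)$.

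\emph{Step}~1:~~Choose any ranking $\pi$ and put $W=\sum_i(\pi(i)-\frac{n+1}2)X_i$.

\emph{Step}~2:~~Look for $i,j$ with $\pi(j)=\pi(i)+1$ such that $v=X_j-X_i$ satisfies $W\cdot v<(1-\kappa)|v|^2/2$. If they exist, exchange their ranks, replace $W$ by $W-v$, and repeat.

\emph{Step}~3:~~Output $W/|W|$.

\section{Complexity and guaranteed performance}

Let $X$ be the matrix with rows $X_i^T$, let $\|X\|$ be its operator norm, and put $\delta=\min_{i\ne j}|X_i-X_j|$.

\medskip
\textbf{Theorem~4.1.}~~\emph{For any $n\ge2$ distinct samples, the algorithm stops after at most $n^3\|X\|^2/(12\kappa\delta^2)$ exchanges. The smallest gap $G$ in its output direction satisfies}
\[
\frac{(1-\kappa)\sqrt3\,\delta^2}{n^{3/2}\|X\|}\le G\le G_1\le\frac{\sqrt{12}\,\|X\|}{\sqrt{n^3-n}}.
\]

\textbf{Proof.}~~The formula of Step~1 remains valid after each exchange, so always $|W|^2\le\|X\|^2(n^3-n)/12$. An exchange increases $|W|^2$ by $|v|^2-2W\cdot v>\kappa\delta^2$. This bounds the number of exchanges. At the end, consecutive samples satisfy $W\cdot v\ge(1-\kappa)\delta^2/2$, and division by $|W|$ gives the first inequality. Finally, the squares of $n$ numbers with gaps at least $G_1$ sum to at least $G_1^2(n^3-n)/12$, which gives the last.\quad$\Box$

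\medskip
Consider a standard Gaussian sample with $d/\log n\to\infty$. With high probability $\delta^2=(2+o(1))d$ and $\|X\|\le(1+o(1))(\sqrt n+\sqrt d)$ \cite{Ver}. With $\kappa=1/\log n$, the algorithm uses polynomially many arithmetic operations and gives
\[
G\ge\frac{(\sqrt{12}-o(1))\,d}{n^{3/2}(\sqrt n+\sqrt d)}.
\]
For $d=o(n)$ this is within $O(\log n)$ of the optimum, by Theorem~2.3. For $d\asymp n$ both $G$ and $G_1$ have order $1/n$. For $d/n\to\infty$ the two sides of Theorem~4.1 agree, and $G\sim G_1\sim\sqrt{12d/n^3}$.

\section{Discussions and conclusions}

For samples with standard Gaussian noise and $2\le d=o(n)$, the sorting step of EELM can be improved to a gap of $(1-o(1))c_n/n$, and no affine method guarantees more. In particular, weights of size $O(n^2)$ suffice with high probability. Projections to any fixed dimension $k\le d/2$ obey the same law, with hard spheres in place of intervals.

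Several questions remain. For growing $d$ we do not know whether the factor $\log n$ between the exchange algorithm and the optimum can be gained in polynomial time. When $d$ is proportional to $n$, the empirical distribution of the projection can itself be changed \cite{MZ}, and we have found only the order of $G_1$. Finally, the proofs use Gaussian noise in an essential way, and the constants for other kinds of noise are not determined here.

\end{document}
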